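# At Constant Confidence, Best Arm Identification in Combinatorial Semi-bandits Has a Worst-Case Computational-Statistical Gap of $\tilde\Theta(\sqrt K)$, Unless NP ⊆ BPP

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best arm identification in combinatorial semi-bandits with $K$ independent unit-variance Gaussian arms and error probability $\delta=0.1$. We determine, up to logarithmic factors, the worst-case cost in samples of running in polynomial time. (i) Given a linear maximization oracle, a polynomial-time algorithm uses, on every instance, at most $\tilde O(\sqrt K)$ times as many rounds as the best algorithm for that instance, plus $\tilde O(K)$. Earlier bounds give a factor of order $K$. The improvement comes from a new instance-specific lower bound for adaptive algorithms. (ii) Unless NP ⊆ BPP, the factor $\sqrt K$ is necessary. This holds on an explicit family of action sets for which both linear maximization and the classical lower-bound problem are solvable in polynomial time, the latter within a factor $1+o(1)$. Under this assumption, solving the lower-bound problem therefore does not close the computational-statistical gap.

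## 1 Introduction

Optimal pure exploration algorithms are usually derived from a change-of-measure lower bound. This bound is the value of an optimization problem, the *lower-bound problem*, whose solution tells the learner where to sample [GK16]. Tzeng, Wang, Proutiere and Lu [TWPL23] proposed to assess computational-statistical gaps through the complexity of this problem. For combinatorial semi-bandits, they regard the gap as closed by an algorithm that runs in polynomial time, matches the lower bound as $\delta\to0$, and has polynomial sample complexity at moderate confidence.

These requirements leave a question open. At a fixed confidence level, the polynomial term may dominate the sample complexity. Is that term a statistical necessity, or is part of it the price of efficient computation? We show that computation can be responsible for a factor $\sqrt K$, and essentially for no more.

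**Best arm identification in combinatorial semi-bandits.** In round $t$, the learner chooses an action $x(t)\in\mathcal X\subset\{0,1\}^K$. For each arm $k$ with $x_k(t)=1$, it observes an independent $\mathcal N(\mu_k,1)$ reward. Let $\Lambda$ be the set of $\mu\in\mathbb R^K$ for which $i^\star(\mu)=\arg\max_{x\in\mathcal X}\langle x,\mu\rangle$ is unique. An algorithm is $\delta$-PAC if, for every $\mu\in\Lambda$, it stops after an almost surely finite number $\tau$ of rounds and returns $\hat\imath=i^\star(\mu)$ with probability at least $1-\delta$. We write $\Delta_x=\langle i^\star-x,\mu\rangle$ and $\Delta_{\min}=\min_{x\ne i^\star}\Delta_x$.

**The benchmark at constant confidence.** Let $\Sigma=\mathrm{conv}(\mathcal X)$. The lower-bound problem is
$$T^\star(\mu)^{-1}=\sup_{\omega\in\Sigma}F_\mu(\omega),\qquad F_\mu(\omega)=\min_{x\ne i^\star}\frac{\Delta_x^2}{2A_x(\omega)},\qquad A_x(\omega)=\sum_{k:\,x_k\ne i^\star_k}\frac1{\omega_k}.\tag{1}$$
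Its value describes the limit $\delta\to0$. At constant confidence we use instead
$$N^\star(\mu)=\inf\{\mathbb E_\mu[\tau]:\text{ the algorithm is }0.1\text{-PAC on }\mathcal X\}.$$
The algorithms in this infimum have unlimited computation and may be tailored to $(\mathcal X,\mu)$.

**The gap is at most $\sqrt K$.** Efficient algorithms are known whose sample complexity is governed by a Gaussian width [KSJKJ20, WKSJ21]. This quantity can be of order $KT^\star$. We prove that it is always at most $\tilde O(\sqrt K)N^\star$. This gives our first result (see Theorems 3 and 4).

**Theorem 1.** *Given a linear maximization oracle and $\delta\le0.1$, there is a polynomial-time $\delta$-PAC algorithm such that, on every instance,*
$$\mathbb E_\mu[\tau]\le\tilde O\big(\sqrt K\,N^\star(\mu)+K\big)\ln(1/\delta).$$

**The gap can be $\sqrt K$ even when (1) is tractable.** Theorem 1 holds against a competitor tailored to the instance. The converse holds already against a single competitor with a guarantee for all $\mu$ (see Theorem 5).

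**Theorem 2.** *There is an explicit family of action sets on which linear maximization takes polynomial time, and on which $F_\mu(\omega)$ and $T^\star(\mu)$ can be approximated in polynomial time within a factor $1+O(1/\ln K)$. It has a subfamily with the following properties.*

*(a) Some algorithm that is $0.1$-PAC on the whole family satisfies $\mathbb E_\mu[\tau]=\tilde O(K+K\Delta_{\min}^{-2})$ on the subfamily, for all $\mu\in\Lambda$.*

*(b) Unless NP ⊆ BPP, every polynomial-time algorithm that is $0.1$-PAC on the whole family needs $\tilde\Omega(K^{3/2})$ rounds on arbitrarily large instances of the subfamily with $\Delta_{\min}=1$.*

For algorithms that know $\mathcal X$ only through a linear maximization oracle, the $K^{3/2}$ bound is unconditional. The exponent $1/2$ is specific to semi-bandit feedback: if the learner observes one arm per round, the corresponding worst-case gap is $\tilde\Theta(K)$ unless NP ⊆ BPP (Appendix D).

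## 2 Preliminaries

Throughout, $\ell=\ln(eK)$, and $C,c>0$ are universal constants that may change from line to line. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\ell$ and of $\ln(2+\Delta_{\min}^{-1})$. Products $\odot$ and powers of vectors are element-wise, and $\Sigma_+=\Sigma\cap\mathbb R_{>0}^K$. Distances between binary or sign vectors are Hamming distances. We denote entropy by $H$, the Bernoulli divergence by $\mathrm{kl}$, and the number of observations of arm $k$ up to round $t$ by $N_k(t)$. We assume that $|\mathcal X|\ge2$ and that each arm belongs to some action.

With $\zeta$ uniform on $\{\pm1\}^K$, the *width* of the instance is
$$W(\mu)=\inf_{\omega\in\Sigma_+}\big(\mathbb E\|\zeta\odot\omega^{-1/2}\|_\mu\big)^2,\qquad\text{where}\quad\|v\|_\mu=\max_{x\ne i^\star}\frac{|\langle x-i^\star,v\rangle|}{\Delta_x}.$$
It is the Rademacher analogue of the Gaussian width in [KSJKJ20, WKSJ21].

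### 2.1 Change of measure

**Lemma 1.** *Consider a $0.1$-PAC algorithm.*

*(a) Let $\mu\in\Lambda$, $N=\mathbb E_\mu[\tau]<\infty$ and $\omega^0_k=\mathbb E_\mu[N_k(\tau)]/N$. Then $\omega^0\in\Sigma$, and every $\omega\ge\omega^0/2$ satisfies $A_x(\omega)\le N\Delta_x^2$ for all $x\ne i^\star$.*

*(b) If $\lambda\in\mathbb R^K$ and $x$ does not maximize $\langle\cdot,\lambda\rangle$, then $\mathbb P_\lambda[\tau\le T,\hat\imath=x]\le0.1$ for all $T$.*

*Proof.* The vector $\omega^0$ is an average of actions. The standard change-of-measure inequality [KCG16] gives $NF_\mu(\omega^0)\ge\mathrm{kl}(0.1,0.9)>1$, which implies (a). For (b), the probability is continuous in $\lambda$, and $\Lambda$ is dense. ∎

### 2.2 The computational model

The LM (Linear Maximization) oracle returns a maximizer of $\langle x,v\rangle$ over $\mathcal X$ for any given $v$. With $K$ calls it yields a set $\mathcal X_0$ of at most $K$ actions covering all arms. With $K$ more calls, each forcing one coordinate to differ from a best action, it yields a second-best action.

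An algorithm is *polynomial-time* if its computation up to round $t$, including oracle calls, is polynomial in $t$, $K$, $\ln(1/\delta)$ and the size of its input. Rewards are read to polynomially many digits. We omit the resulting negligible rounding errors from our upper bounds.

**Remark.** The `MCP` algorithm of [TWPL23] is stated to approximate $F_\mu$ from any LM oracle. We do not use this statement. It rests on their Lemma 3, which applies a perturbed-leader regret bound against an opponent who sees the current random action, and that lemma fails.

To see this, take three singleton actions, $\omega=(4,4,1)/9$ and $\mu=-(0,\sqrt{9/2},\sqrt{45/4})$. The two dual functions are $\alpha\Delta_x-\alpha^2\Delta_x^2/2$. Each has maximum $1/2$, so a best response always yields $1/2$. Their average has maximum below $1/2$, so the average regret stays bounded away from zero. For our action sets, we approximate $F_\mu$ directly.

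## 3 An instance-specific lower bound at constant confidence

**Theorem 3.** *For every $\mathcal X$ and $\mu\in\Lambda$, $\;W(\mu)\le C\sqrt K\,\ell^7\,N^\star(\mu)$.*

The bound (1) compares $\mu$ with one alternative at a time. We compare it with a mixture of alternatives. The difficulty is that an adaptive learner might discover where the alternative differs from $\mu$, and concentrate its samples there. The prior must prevent this for an arbitrary action set.

### 3.1 A prior whose marginals are hard to move

The next lemma, proved in Appendix A.1, shows that every set of binary vectors carries a high-entropy distribution that is entropically independent, in a sense adapted from [AJK+22].

**Lemma 2.** *Let $L\subseteq[K]$ and $r\ge1$. Let $U\subset\{0,1\}^L$ consist of $m\ge2$ vectors, each with at most $2r$ ones, and put $\beta=\ln m/(20r\ell)$. There is a distribution $\nu$ on $U$, with mean $p$, such that $H(\nu)\ge0.9\ln m$ and*
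$$\beta\sum_{k\in L}\mathrm{kl}(p'_k,p_k)\le\mathrm{KL}(\nu'\|\nu)\tag{2}$$
*for every distribution $\nu'$ on $U$ with mean $p'$.*

Applied to a posterior, (2) limits both how far the posterior mean moves and how well the learner can locate the perturbed arms.

### 3.2 From sample complexity to packing numbers

Fix a $0.1$-PAC algorithm, with $N<\infty$ and $\omega^0$ as in Lemma 1. Let $\omega^1$ maximize $\sum_k\ln\omega_k$ over $\Sigma$. First-order optimality gives
$$\sum_kx_k/\omega_k^1\le K\quad\text{for all }x\in\mathcal X.\tag{3}$$
Set $\omega=(\omega^0+\omega^1)/2$, so that $1\le\omega_k^{-1}\le2K$. For a power of two $M\le2K$ and a number $\Delta>0$, define
$$L=\{k:M\le\omega_k^{-1}<2M\},\qquad Y=\{x_L:\Delta_x\le\Delta\},\qquad Q=N\Delta^2,$$
where $x_L$ is the restriction of $x$ to $L$.

**Proposition 1.** *Let $r\ge1$. If $Y$ contains $m\ge2$ points at pairwise distance at least $r$, all within distance $2r$ of a point of $\{0,1\}^L$, then*
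$$Mr^2\ln m\le C\ell Q^2.\tag{4}$$

The proof is in Appendix A.2. The next step uses the fact that every competing action can itself be played. On $L$ we have $\omega^1_k\le2/M$, so by (3) each action contains at most $2K/M$ arms of $L$. Hence $|Y|\le(K+1)^{2K/M}$ and $M\ln m\le2K\ell$. Multiplying by (4) and taking square roots gives
$$Mr\ln m\le\Gamma,\qquad\text{where }\Gamma=C\sqrt K\,\ell\,N\Delta^2.\tag{5}$$
Theorem 3 follows from (5) by chaining (Appendix A.3).

## 4 A polynomial-time algorithm

Algorithm 1 is a version of the width-based design algorithms of [KSJKJ20, WKSJ21]. We add restarts, because we need a bound in expectation for all $\mu\in\Lambda$. For $\pi\in\mathbb R^K$ and $h>0$, let $\Delta_x(\pi)=\max_{x'\in\mathcal X}\langle x'-x,\pi\rangle$, and define
$$\|v\|_{\pi,h}=\max_{x,x'\in\mathcal X}\frac{\langle x-x',v\rangle}{h+\Delta_x(\pi)+\Delta_{x'}(\pi)},\qquad G_{\pi,h}(\omega)=\mathbb E\|\zeta\odot\omega^{-1/2}\|_{\pi,h}.$$

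**Lemma 3.** *Given an LM oracle, a polynomial-time procedure* `Design`$(\pi,h,\delta')$ *returns a number $\hat G$ and a mixture $\omega=\sum_xw_xx\in\Sigma_+$ of at most $K+1$ actions. With probability at least $1-\delta'$, $\;G_{\pi,h}(\omega)\le\hat G\le3\inf_{\Sigma_+}G_{\pi,h}$.*

**Algorithm 1.** For $j=1,2,\dots$, run the following epoch with $\delta_j=\delta4^{-j}/3$. Abandon it just before it would exceed $2^j$ rounds.

1. Play each action of $\mathcal X_0$ for $\lceil2\ln(2K/\delta_j)\rceil$ rounds. Let $\hat\mu$ be the empirical means, and set $h=4K$.
2. If one action beats all others under $\hat\mu$ by more than $h/4$, return it.
3. Call `Design`$(\hat\mu,h,\delta_j)$, and set $n=\lceil C\hat G^2\ell\ln(1/\delta_j)\rceil$.
4. Play each $x$ for $\lceil nw_x\rceil$ rounds. Recompute $\hat\mu$ from these rounds alone, halve $h$, and go to step 2.

**Theorem 4.** *For $\delta\le0.1$, Algorithm 1 is $\delta$-PAC and polynomial-time, and $\mathbb E_\mu[\tau]\le\tilde O(W(\mu)+K)\ln(1/\delta)$. Its expected total running time is polynomial in $K$, $\ln(1/\delta)$, $\Delta_{\min}^{-1}$ and $\ln(2+\|\mu\|_\infty)$.*

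The proofs are in Appendix B. Theorems 3 and 4 together give Theorem 1.

## 5 A gap with a tractable lower-bound problem

### 5.1 The action sets

Given a CNF formula $\varphi$, let $b\ge10$ be the least integer such that $\varphi$ has length at most $2^b/4$. Set
$$q=2^b,\qquad R=q/4,\qquad n=2bq,\qquad a=\lfloor R/b\rfloor.$$

**Codewords.** Let $P=\sum_{i<2R}c_it^i$ be a polynomial over $\mathbb F_q$. List its $q$ values and write each as $b$ signs. This gives $u(P)\in\{\pm1\}^{n/2}$. Put $z(P)=(u(P),-u(P))$. Let $Z_\varphi$ be the set of those $z(P)$ for which the assignment $(\mathbb 1\{c_{R+i}\ne0\})_{0\le i<R}$ satisfies $\varphi$. We use two standard properties of Reed–Solomon codes.

- **(P1)** At most one $z(P)$ lies within distance $R$ of a given vector, and $P$ can be found in polynomial time [WB86].
- **(P2)** If $c_0,\dots,c_{R-1}$ are independent and uniform, and the other coefficients are fixed, then any $R$ entries of $u(P)$ are independent and uniform.

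**Arms and actions.** The arms are $0$ and the triples $(j,i,\sigma)\in[n]\times[n]\times\{\pm1\}$, so $K=2n^2+1$. Let $S=\{s\in\{\pm1\}^n:|\sum_is_i|\ge2a\}$. The set $\mathcal X_\varphi$ consists of:

- the *safe action* $\{0\}$;
- the *block actions* $x(j,s)=\{(j,i,s_i):i\in[n]\}$, for $j\in[n]$ and $s\in S\cup Z_\varphi$;
- the *row actions* $\{(j,i,\sigma):j\in[n],\sigma=\pm1\}$, for $i\in[n]$.

No action contains another, as assumed in [TWPL23]. If $\varphi$ is unsatisfiable, then $Z_\varphi$ is empty. We call the resulting action set $\mathcal X^\circ$. It depends only on $b$.

### 5.2 The gap

**Theorem 5.**

*(i) Given $\varphi$, linear maximization over $\mathcal X_\varphi$ takes polynomial time. For rational $\mu\in\Lambda$ and $\omega\in\Sigma_+$, both optimization problems in (1) can be solved in polynomial time within a factor $1+O(1/\ln K)$.*

*(ii) There is an algorithm, $0.1$-PAC on every $\mathcal X_\varphi$, such that $\mathbb E_\mu[\tau]=\tilde O(K+K\Delta_{\min}^{-2})$ for all unsatisfiable $\varphi$ and all $\mu\in\Lambda$.*

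*(iii) Suppose NP ⊄ BPP. Let a polynomial-time algorithm with input $\varphi$ be $0.1$-PAC on every $\mathcal X_\varphi$. For arbitrarily long unsatisfiable $\varphi$, there is a $\mu$ with $\Delta_{\min}=1$ and $\|\mu\|_\infty\le K$ such that $\mathbb E_\mu[\tau]\ge cK^{3/2}/\ell^7$.*

*(iv) Let an algorithm access the action set only through an LM oracle, and be $0.1$-PAC for every action set and every tie-breaking rule. For all large $b$, there is a $\mu$ on $\mathcal X^\circ$ with $\Delta_{\min}=1$ and $\|\mu\|_\infty\le K$ on which the algorithm uses, in expectation, at least $cK^{3/2}/\ell^7$ rounds or at least $e^{c\sqrt K}$ oracle calls.*

**Proof sketch.** The complete proof is in Appendix C.

*(i)* A codeword matters only if it is close to the sign pattern favored by the objective. In that case it can be decoded.

*(ii)* Without codewords, the optimal value of a block can be estimated by subsampling its positions. Row actions do this for all blocks at once. Only one block then needs to be learned in full.

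*(iii)–(iv)* To exclude an optimal codeword, the learner must read many positions accurately in most blocks. An algorithm that stops sooner has in effect established that there are no codewords.

Parts (ii) and (iv), applied to Algorithm 1, also show that Theorem 3 is tight up to logarithmic factors, with no complexity assumption.

## 6 Related Work

**Combinatorial pure exploration.** The high-confidence problem for semi-bandits is studied in [JMKK21, TWPL23]. The closest works to ours are [KSJKJ20], which introduced width-based designs, and [WKSJ21], which made them efficient for semi-bandits. Theorem 4 is essentially their result.

In [KSJKJ20], the width is proved to be a lower bound only for non-adaptive maximum likelihood. For adaptive algorithms, the available comparison goes through $T^\star$ and loses a factor $\min\{K,\ln|\mathcal X|\}$. To our knowledge, Theorem 3 is the first to improve the worst-case exponent of $K$ in this comparison. With single-arm observations, [CGL+17] show that a factor $\ln|\mathcal X|$ can be unavoidable for statistical reasons.

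**Moderate confidence.** For unstructured bandits, see [SJR17, AKL26]. For linear bandits, [MXJ26] obtain a polynomial benefit from adaptivity by estimating optimal values before identifying an action. Theorem 5(ii) follows the same plan, with a multilevel Monte Carlo estimator [Gil08].

**Techniques.** The use of codes to separate efficient from unrestricted sample complexity goes back to [DGR99]. Hiding a feasible set from an LM oracle appears in [BZ19]. Entropic independence is due to [AJK+22]. The extremal choice in Lemma 2 resembles the passage to spread families in [ALWZ21]. The information identities in Appendix A.2 are classical [KZZ71].

## 7 Conclusion

At constant confidence and given an LM oracle, polynomial time costs at most a factor $\tilde O(\sqrt K)$ in Gaussian combinatorial semi-bandits, up to an additive $\tilde O(K)$. Unless NP ⊆ BPP, this cost occurs even when the lower-bound problem can be solved almost exactly. Our hard action sets are artificial. We do not know whether a polynomial gap occurs for paths or matchings.

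## A Proof of the lower bound

### A.1 The prior (Lemma 2)

Let $H_2$ be the binary entropy and $p(\nu)$ the mean of $\nu$. Choose $\nu$ to maximize
$$\Phi(\nu)=H(\nu)-\beta\sum_{k\in L}H_2(p_k(\nu))$$
over distributions on $U$.

For any distribution on $U$, the sum $w=\sum_kp_k$ is at most $\min\{2r,K\}$. Since $H_2(p)\le p\ln(e/p)$, concavity gives $\sum_kH_2(p_k)\le w\ln(eK/w)$. The right side increases on $(0,K]$, so it is at most $2r\ell$. Comparing $\nu$ with the uniform distribution,
$$H(\nu)\ge\Phi(\nu)\ge\ln m-2r\ell\beta=0.9\ln m.$$

For (2), we may assume that $\nu'$ is supported in the support of $\nu$, since otherwise the right side is infinite. Coordinates with $p_k\in\{0,1\}$ are constant on that support and can be ignored. On the corresponding face of the simplex, $\nu$ is an interior maximizer, so the derivative of $\Phi$ vanishes along the face. The remainders of the first-order expansions of $H$ and $H_2$ are exactly $-\mathrm{KL}$ and $-\mathrm{kl}$. Thus
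$$0\ge\Phi(\nu')-\Phi(\nu)=-\mathrm{KL}(\nu'\|\nu)+\beta\sum_k\mathrm{kl}(p'_k,p_k).\qquad∎$$

### A.2 The packing bound (Proposition 1)

By Lemma 1(a), each point of $Y$ is within distance $Q/M$ of $i^\star_L$. Hence
$$Mr\le2Q.\tag{6}$$
If $m<2^{10}$, then $Mr^2\ln m\le7(Mr)^2\le28Q^2$. Assume from now on that $m\ge2^{10}$.

**Step 1. A mixture of alternatives.** Add the center of the ball, modulo 2, to the $m$ points, and apply Lemma 2 to the resulting set. Draw $u,u'$ independently from $\nu$, and let $y,y'\in Y$ be the corresponding points. Set $\theta=3\Delta/r$ and $\xi=\theta(y-y')$, extended by zero outside $L$. Let $\bar{\mathbb P}$ be the law of the experiment with parameter $\mu+\xi$.

If $\nu_{\max}$ is the largest atom of $\nu$, then $H(\nu)\le\ln2+(1-\nu_{\max})\ln m$. So $\nu_{\max}\le0.2$, and $y\ne y'$ with probability at least $0.8$. In that case
$$\langle y-i_L^\star,y-y'\rangle+\langle y'-i_L^\star,y'-y\rangle=\|y-y'\|_2^2\ge r.$$
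By symmetry, the first term is at least $r/2$ with probability at least $0.4$. An action $x$ with $x_L=y$ and $\Delta_x\le\Delta$ then satisfies
$$\langle x-i^\star,\mu+\xi\rangle\ge-\Delta+\theta r/2>0.$$

**Step 2. Truncation.** Put $T=\lfloor20N\rfloor$ and $B=80Nr/M$. Halt the algorithm before any round $t$ that would give $t>T$ or $\sum_{k\in L}p_kN_k(t)>B$. Let $\mathcal E$ be the event that it returns $i^\star(\mu)$ without being halted.

On $L$ we have $\omega_k^0\le2/M$, and $\sum_kp_k\le2r$. Therefore $\mathbb E_\mu\sum_kp_kN_k(\tau)\le B/20$. Markov's inequality gives $\mathbb P_\mu[\mathcal E]\ge0.9-0.05-0.05=0.8$. By Step 1 and Lemma 1(b), $\bar{\mathbb P}[\mathcal E]\le0.6+0.4\cdot0.1=0.64$. For the truncated experiment, Pinsker's inequality gives
$$\mathrm{KL}(\bar{\mathbb P}\|\mathbb P_\mu)\ge2(0.16)^2>1/20.\tag{7}$$

**Step 3. Two information bounds.** We refine the observations to continuous time, which preserves (7). For $s\in(0,T]$, let $\alpha(s)$ be the action of round $\lceil s\rceil$, or zero once the algorithm has ended. Let
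$$dV=\alpha(s)\odot(\xi\,ds+dZ),$$
where $Z$ is a standard Brownian motion. The rewards in round $t$ are the entries of $\mu+V(t)-V(t-1)$ on the chosen arms. Let $\mathcal F_s$ be generated by $V$ up to time $s$ and by the algorithm's random seed.

Under $\bar{\mathbb P}$, define $\bar\xi(s)=\bar{\mathbb E}[\xi|\mathcal F_s]$ and the mutual information $I=I(u,u';\mathcal F_T)$. The Girsanov density $D^\xi$ with respect to $\mathbb P_\mu$ satisfies $dD^\xi=D^\xi\langle\alpha\odot\xi,dV\rangle$. Averaging over the finite prior, the mixture density satisfies $d\bar D=\bar D\langle\alpha\odot\bar\xi,dV\rangle$. Consequently,
$$\mathrm{KL}(\bar{\mathbb P}\|\mathbb P_\mu)=\tfrac12\bar{\mathbb E}\int_0^T\|\alpha\odot\bar\xi\|_2^2\,ds,\qquad I\le\tfrac12\bar{\mathbb E}\int_0^T\|\alpha\odot\xi\|_2^2\,ds.\tag{8}$$
The second bound uses that $I$ is at most the average of $\mathrm{KL}(\mathbb P_{\mu+\xi}\|\mathbb P_\mu)$ over the prior.

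**Step 4. Controlling adaptivity.** Let $q(s)$ and $q'(s)$ be the posterior means of $u$ and $u'$, and set
$$\Psi(s)=\sum_{k\in L}\big[\mathrm{kl}(q_k(s),p_k)+\mathrm{kl}(q'_k(s),p_k)\big].$$
Apply (2) to both posteriors. Since $u$ and $u'$ are independent,
$$\beta\,\bar{\mathbb E}\Psi(s)\le I(u;\mathcal F_s)+I(u';\mathcal F_s)\le I.\tag{9}$$

We have $\xi_k^2\le\theta^2(u_k+u_k')$. The variational formula for KL gives $q\le\mathrm{kl}(q,p)+\ln(1+(e-1)p)\le\mathrm{kl}(q,p)+2p$. Since $\alpha(s)$ is $\mathcal F_s$-measurable,
$$\bar{\mathbb E}\big[\|\alpha(s)\odot\xi\|_2^2\,\big|\,\mathcal F_s\big]\le\theta^2\Big(2\sum_{k\in L}\alpha_k(s)p_k+\Psi(s)\Big).$$
By (8), (9) and the truncation, $I\le2\theta^2B+\theta^2TI/(2\beta)$. We distinguish two cases.

If $\theta^2T>\beta$, then substituting the definitions gives $r\ln m<3600\ell Q$. Multiplying by (6) proves (4).

If $\theta^2T\le\beta$, then $I\le4\theta^2B$, because $I\le2\ln m$ is finite. Pinsker's inequality gives $\|\bar\xi(s)\|_2^2=\theta^2\|q(s)-q'(s)\|_2^2\le\theta^2\Psi(s)$. By (7)–(9),
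$$\frac1{20}\le\frac{\theta^2TI}{2\beta}\le\frac{2\theta^4TB}{\beta}\le\frac{C\ell Q^2}{Mr^2\ln m}.$$
This is (4). ∎

### A.3 Chaining (Theorem 3)

Fix $M$ and $\Delta$, and let $J=\lceil\log_2(K+1)\rceil$. For $0\le j\le J$, choose a maximal subset $Y_j\subseteq Y$ that contains $i^\star_L$ and has pairwise distances at least $2^j$. Then $Y_0=Y$ and $Y_J=\{i^\star_L\}$.

Assign to each $y\in Y_j$ a nearest point $y^+\in Y_{j+1}$. By maximality, it lies within distance $2^{j+1}$ of $y$. By (5), at most $\exp(\Gamma/(M2^j))$ points share the same $y^+$. Hence $\ln|Y_j|\le2\Gamma/(M2^j)$.

Each increment $\langle y-y^+,(\zeta\odot\omega^{-1/2})_L\rangle$ is sub-Gaussian with variance proxy $4M2^j$. If $|Y_j|=1$, the only increment is zero. Otherwise the expected maximum absolute increment is at most $\sqrt{8M2^j\ln(2|Y_j|)}\le\sqrt{32\Gamma}$. Summing over $j$ and over the $O(\ell)$ values of $M$,
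$$\mathbb E\max_{x:\Delta_x\le\Delta}|\langle x-i^\star,\zeta\odot\omega^{-1/2}\rangle|\le C\ell^2\Delta\,(\sqrt K\ell N)^{1/2}.$$

Use this bound for the $O(\ell)$ dyadic ranges of gaps between $\Delta_{\min}$ and $K\sqrt{2K}\,\Delta_{\min}$. Each inner product is at most $K\sqrt{2K}$ in absolute value. So actions with larger gaps contribute at most $1/\Delta_{\min}$ to $\|\cdot\|_\mu$, and $1/\Delta_{\min}\le\sqrt N$ by Lemma 1(a). Therefore
$$\mathbb E\|\zeta\odot\omega^{-1/2}\|_\mu\le C\ell^3(\sqrt K\ell N)^{1/2}.$$
Square this and take the infimum over algorithms. ∎

## B Analysis of Algorithm 1

### B.1 Computing the design (Lemma 3)

Write $\|\cdot\|=\|\cdot\|_{\pi,h}$. Evaluating this seminorm is a linear fractional problem over $\mathcal X\times\mathcal X$. Newton's method solves it, and so provides a subgradient, with polynomially many LM calls [Rad92].

Let $g(s)=\mathbb E\|\zeta\odot s\|$ and $\gamma=\max_k\|e_k\|>0$. By the contraction principle [LT91], $g$ is nondecreasing in each $s_k\ge0$. In particular, $g\ge\gamma$ on the box $[1,2\sqrt K]^K$. On this box, $\|\zeta\odot s\|$ is at most $2K^{3/2}\gamma$ and is $K\gamma$-Lipschitz for the sup norm.

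Let $\hat g$ be the empirical average over $\mathrm{poly}(K)\ln(2/\delta')$ sign vectors. Hoeffding's inequality on a grid of mesh $1/(16K)$ shows that $|\hat g-g|\le\gamma/4$ on the whole box with probability at least $1-\delta'$.

Now minimize the convex function $\hat g(s)$, to accuracy $\gamma/4$, over the convex set
$$\{(\omega,s):\omega\in\Sigma_+,\ \omega_k^{-1/2}\le s_k\le2\sqrt K\text{ for all }k\}.$$
An LM oracle gives polynomial-time separation over $\Sigma$ and decomposition into at most $K+1$ vertices, so the ellipsoid method applies [GLS88]. Return $\omega$ and $\hat G=\hat g(s)+\gamma/4$. Then
$$G_{\pi,h}(\omega)\le g(s)\le\hat G\le\tfrac74\min g,$$
where the minimum is over the same set. Averaging any allocation with the uniform mixture on $\mathcal X_0$ shows that $\min g\le\sqrt2\inf G_{\pi,h}$. ∎

### B.2 Correctness and complexity (Theorem 4)

**The invariant.** We show that, with high probability, every visit to step 2 satisfies
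$$\|\hat\mu-\mu\|_{\mu,h}\le1/4.\tag{10}$$
Suppose (10) holds, and let $\hat x$ be optimal for $\hat\mu$. Then
$$\Delta_x(\hat\mu)\ge\langle i^\star-x,\hat\mu\rangle\ge\Delta_x-\tfrac14(h+\Delta_x),\qquad\Delta_x(\hat\mu)\le\Delta_x-\Delta_{\hat x}+\tfrac14(h+\Delta_x+\Delta_{\hat x}).$$
So $|\Delta_x(\hat\mu)-\Delta_x|\le(h+\Delta_x)/4$. Step 2 can therefore return only $i^\star$, and does so once $h\le\Delta_{\min}$. Moreover,
$$\tfrac23\|v\|_{\mu,h}\le\|v\|_{\hat\mu,h}\le2\|v\|_{\mu,h}\le2\|v\|_\mu.\tag{11}$$

Step 1 gives $\|\hat\mu-\mu\|_\infty\le1$, and hence (10), with probability at least $1-\delta_j$.

In step 4, the new estimation error $e$ has independent centered Gaussian entries with variances at most $1/(n\omega_k)$. Suppose `Design` succeeds. Conditioning on the absolute values of these entries, the contraction principle gives $\mathbb E\|e\|_{\hat\mu,h}\le\hat G\sqrt{2\ln(2K)/n}$. By Gaussian concentration, a seminorm of a centered Gaussian vector exceeds $1+\sqrt{\pi\ln(1/\delta_j)}$ times its mean with probability at most $\delta_j$.

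For $C$ large, we thus have $\|e\|_{\hat\mu,h}\le1/12$ with probability at least $1-\delta_j$. By (11), $\|e\|_{\mu,h/2}\le2\|e\|_{\mu,h}\le1/4$, which restores (10).

Epoch $j$ has at most $3\cdot2^j$ possible failure events, so it fails with probability at most $\delta2^{-j}$. The total error probability is at most $\delta$.

**Complexity.** In an epoch without failure, $\hat G\le6\sqrt W$ by (11). Such an epoch needs at most $CA\ln(1/\delta_j)$ rounds, where $A=(\ell W+K)\ln(2+K/\Delta_{\min})$. This fits in the budget for all $j\ge j_0$, for some $j_0$ with $2^{j_0}\le CA\ln(A/\delta)$.

An epoch $j>j_0$ starts with probability at most $\prod_{i=j_0}^{j-1}2^{-i}$. Hence $\mathbb E_\mu[\tau^p]=O(2^{pj_0})$ for each fixed $p$. The uniform mixture on $\mathcal X_0$ shows that $W\le K^3/\Delta_{\min}^2$. The case $p=1$ now gives the sample complexity. Lemma 3 and the higher moments give the running time. ∎

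## C Analysis of the hard action sets

### C.1 Tractability (Theorem 5(i))

For an objective $v$ and a block $j$, define the *greedy pattern* $s^\circ$ by $s_i^\circ\in\arg\max_\sigma v_{j,i,\sigma}$.

**Lemma 4.** *Let $z\in\{\pm1\}^n$ have zero sum and be at distance more than $R$ from $s^\circ$. For any weights $w_i\ge0$, there are $a$ positions, of total weight at most $\frac2b\sum_iw_i$, whose flipping turns $z$ into some $s\in S$ with $\langle x(j,s),v\rangle\ge\langle x(j,z),v\rangle$.*

*Proof.* More than $R/2$ of the positions where $z$ and $s^\circ$ disagree have the same value of $z_i$. Flip the $a$ lightest of them. They carry at most a fraction $2a/R\le2/b$ of the weight. No flip lowers the objective, and the resulting sum is $\pm2a$. ∎

**Linear maximization.** In each block, optimize over $S$ by sorting. By Lemma 4, the only other candidate is a codeword within distance $R$ of $s^\circ$. Find it by (P1) and check whether it satisfies $\varphi$. Compare the results with the safe action and the $n$ rows.

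**The inner problem in (1).** For a block $j$, write $A_{x(j,s)}(\omega)=w_0+\sum_iw_i(s_i)$. Here $w_0\ge0$ comes from the arms outside the block, and $w_i(\pm1)\ge0$ from the two arms at position $i$.

Apply Lemma 4 with $v=\mu$ and weights $w_i(z_i)$. Any suboptimal codeword far from $s^\circ$ can be replaced by an element of $S$ with no larger gap and with at least $1-2/b$ times its value of $A$. This value is positive, so the replacement is not $i^\star$. It thus suffices to examine the decoded codewords, the safe action, the rows, and $S$ in each block.

For $S$, try each positive term $\bar w$ among $w_0$ and the $w_i(\pm1)$ as the largest term in the optimum. Replace each term $w$ by the integer $\lfloor(n+1)b\min\{w,\bar w\}/\bar w\rfloor$. Dynamic programming finds an action of maximal mean for each value of $\sum_is_i$ and each rounded total. Keep those with $|\sum_is_i|\ge2a$ and positive rounded total.

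For the correct $\bar w$, one of these actions has no larger gap than the optimum and at least $1-1/b$ times its value of $A$. Altogether we obtain an action $x\ne i^\star$ that attains $F_\mu(\omega)$ within a factor $1+O(1/b)$. Finally, $b=\Theta(\ln K)$.

**The outer problem.** We must minimize over $\Sigma$ the maximum of the convex functions $2A_x(\omega)/\Delta_x^2$. Restricting to $\omega_k\ge1/(bK)$ costs a factor $1+O(1/b)$. For a trial value and a point $\omega$, the action just computed either gives a cutting plane or certifies that $\omega$ attains the trial value within a factor $1+O(1/b)$. The ellipsoid method and bisection complete the proof. ∎

### C.2 The unrestricted algorithm (Theorem 5(ii))

Decide the satisfiability of $\varphi$ by exhaustive search. If $\varphi$ is satisfiable, run Algorithm 1. Otherwise the action set is $\mathcal X^\circ$, and we proceed as follows.

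**Step 1. Block values.** Let $V_j^\pm$ be the largest mean of $x(j,s)$ subject to $\pm\sum_is_i\ge2a$, and let $V_j=\max\{V_j^+,V_j^-\}$. Define
$$\Theta_j(t)=\sum_i\max\{\mu_{j,i,+}+t,\ \mu_{j,i,-}-t\}.$$
Since $n$ is even, the polytopes $\{s\in[-1,1]^n:\pm\sum_is_i\ge2a\}$ have sign vectors as vertices. Linear programming duality gives
$$V_j^\pm=\min_{t\ge0}\big[\Theta_j(\pm t)-2at\big].$$
It therefore suffices to estimate each $\Theta_j$ uniformly in $t$.

**Step 2. Multilevel estimation.** Fix $\epsilon\le1$ and a failure probability $\delta'$. Put $\kappa=\ln(K/\delta')$, $\bar l=\lceil\log_4n\rceil$, and $\eta_l=2^{-l}\epsilon/\sqrt n$ for $0\le l\le\bar l$.

Consider a table whose entry $(i,l)$ holds the empirical means from $\lceil C\kappa/\eta_l^2\rceil$ plays of row $i$. We actually play these rounds only for the entries we consult. With probability at least $1-\delta'/3$, every mean at each level $l$ is accurate within $\eta_l$. Condition on such a table, and let $\Theta_j^l$ be $\Theta_j$ computed from level $l$. Then $|\Theta_j^{\bar l}-\Theta_j|\le n\eta_{\bar l}\le\epsilon$.

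Consult all entries at level $0$. For $l\ge1$, the difference $\Theta_j^l-\Theta_j^{l-1}$ is a sum of $n$ functions of $t$, one per position. Each is bounded by $3\eta_l$, is piecewise linear with at most two breakpoints, and is constant beyond them.

Draw $k_l=\lceil C\bar l^2\kappa n4^{-l}\rceil$ independent uniform positions, shared by all blocks. Estimate the sum by $n$ times the sample average. In each block, the largest error occurs at one of at most $2n$ breakpoints, which depend only on the table. By Hoeffding's inequality and a union bound, all these errors are at most $\epsilon/\bar l$ with probability at least $1-\delta'/3$.

Summing over levels, we obtain every $\Theta_j$, and hence every $V_j^\pm$, within $2\epsilon$. The number of rounds is $O(\bar l^3\kappa^2n^2/\epsilon^2)$.

**Step 3. Identification.** Let $\hat\jmath$ be the block with the largest estimated value. Play its all-plus and all-minus actions $\lceil C\kappa n^2/\epsilon^2\rceil$ times each. Play each row and the safe action $\lceil C\kappa n/\epsilon^2\rceil$ times. With probability at least $1-\delta'/3$, this gives, within $2\epsilon$, the means of the safe action, the rows, and all actions of block $\hat\jmath$.

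Return one of these actions if its estimate exceeds by more than $4\epsilon$ both the estimates of the others and those of all $V_j$, $j\ne\hat\jmath$. If all estimates are accurate, the answer is correct. In that case an answer is also guaranteed when $8\epsilon<\Delta_{\min}$, because an optimal block action must then lie in block $\hat\jmath$.

Run Steps 2 and 3 in phases $r=1,2,\dots$, with $\epsilon=2^{-r}$ and $\delta'=8^{-r}/10$. The total error probability is below $0.1$. Phase $r$ costs $O(4^rK\ell^3(\ell+r)^2)$ rounds. Once $8\cdot2^{-r}<\Delta_{\min}$, it fails to stop with probability at most $8^{-r}$. Summing over phases proves the bound. ∎

### C.3 Hardness (Theorem 5(iii))

**Null and planted instances.** For $u^1,\dots,u^n\in\{\pm1\}^{n/2}$, put $z^j=(u^j,-u^j)$ and
$$\mu_{j,i,\sigma}=\sigma z_i^j/a,\qquad\mu_0=n/a-1.$$
Rows have mean $0$, and $x(j,s)$ has mean $\langle s,z^j\rangle/a$. The distance from $z^j$ to $S$ is exactly $a$, so the best mean over $S$ is $n/a-2$. On $\mathcal X^\circ$, the safe action is therefore optimal, with $\Delta_{\min}=1$. If some $x(j,z^j)$ is an action, it beats the safe action.

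In the *null* distribution, all $u^j$ are independent and uniform. For satisfiable $\varphi$, we also define the *planted* distribution. Choose a uniform block $J$ and replace $u^J$ by $u(P)$, where the upper coefficients of $P$ encode a fixed satisfying assignment and the lower ones are uniform.

For large $b$, set
$$m_0=\lfloor(a/(160b))^2\rfloor,\qquad T=\lfloor Rm_0/80\rfloor.$$
Since $R=n/(8b)$, we have $T=\Theta(n^3/b^7)=\Theta(K^{3/2}/\ell^7)$.

**Lemma 5.** *Given $J$ and the $u^j$ with $j\ne J$, the first $T$ rounds of any algorithm can be simulated by a randomized procedure that adaptively reads entries of $u^J$. Under the null distribution, with $J$ uniform and independent, it reads more than $R$ entries with probability at most $1/20$.*

*Proof.* Each entry $u^J_i$ governs four arms. Up to a known sign, every observation of these arms has law $\mathcal N(u^J_i/a,1)$. The two possible laws of the first $m_0$ such observations are at total variation distance $\rho\le\sqrt{m_0}/a\le1/(160b)$. They therefore share a common component of mass $1-\rho$.

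For each entry independently, draw these $m_0$ observations from the common component with probability $1-\rho$, without reading the entry. Otherwise, read the entry and draw from the remaining component. Also read the entry if more than $m_0$ observations are requested.

The expected number of reads of the first kind is $\rho n/2\le R/40$. Each round yields at most $2n$ observations. Under the null distribution, the run is independent of $J$, so block $J$ receives at most $2T$ observations in expectation. The expected number of reads of the second kind is thus at most $2T/m_0\le R/40$. Markov's inequality concludes the proof. ∎

By (P2), the simulation has the same law under the null and planted distributions until it attempts read number $R+1$. So the two laws of the first $T$ rounds are within total variation distance $1/20$.

Suppose that a polynomial-time $0.1$-PAC algorithm has $\mathbb E_\mu[\tau]\le T/10$ for all sufficiently long unsatisfiable $\varphi$ and all $\mu$ of the above form. Given any $\varphi$, draw $\mu$ from the null distribution and simulate $T$ rounds. Accept if the algorithm has returned the safe action.

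- If $\varphi$ is unsatisfiable, we accept with probability at least $0.9-0.1=0.8$.
- If $\varphi$ is satisfiable, the safe action is suboptimal in every planted instance. By Lemma 1(b), we accept with probability at most $0.1+0.05$.

The required digits of the Gaussian rewards can be generated in polynomial time with total variation error $0.01$. Unsatisfiability is then in BPP, and hence NP ⊆ BPP. ∎

### C.4 The oracle lower bound (Theorem 5(iv))

Let $\bar Q=e^{n/5}/20$. Suppose that, on $\mathcal X^\circ$ and for every null $\mu$, the algorithm uses in expectation at most $T/10$ rounds and at most $\bar Q/10$ calls. With probability at least $0.7$, it returns the safe action within $T$ rounds and $\bar Q$ calls.

Keep the same random $\mu$, draw $J$ uniformly, and let $\mathcal X'=\mathcal X^\circ\cup\{x(J,z^J)\}$. The added action is the unique optimum. By Lemma 4, an oracle for $\mathcal X'$ can answer exactly as the oracle for $\mathcal X^\circ$, unless the query's greedy pattern in block $J$ is within distance $R$ of $z^J$.

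In the simulation of Lemma 5, the unread entries of $u^J$ remain independent and uniform. While at most $R\le n/80$ entries have been read, a given query is this close with conditional probability at most
$$\mathbb P\big[\mathrm{Bin}(n/2-R,\tfrac12)\le R\big]\le e^{-n/5}.$$
Within the stated limits, the two runs therefore differ with probability at most $1/20+\bar Qe^{-n/5}=0.1$. The algorithm then errs on some $(\mathcal X',\mu)$ with probability at least $0.6$, a contradiction. ∎

## D Extension to single-arm observations

Suppose that the learner observes one arm of its choice per round, and must still identify the best action in $\mathcal X$. Define $T^\star$, $W$ and $N^\star$ for this feedback, with $\Sigma$ the probability simplex.

**Theorem 6.** *With single-arm observations:*

*(a) Theorem 1 holds with $K$ in place of $\sqrt K$.*

*(b) Theorem 5(i)–(iii) hold for an explicit family, with $\tilde O(K^2+K^2\Delta_{\min}^{-2})$ in (ii) and $cK^3/\ell^7$ in (iii).*

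*Proof.* (a) Let $\omega$ be the average of $\omega^0$ and the uniform allocation. By the Cauchy–Schwarz inequality and Lemma 1(a),
$$|\langle x-i^\star,\zeta\odot\omega^{-1/2}\rangle|\le\sqrt{KA_x(\omega)}\le\sqrt{KN}\,\Delta_x.$$
Hence $W\le KN^\star$. Appendix B applies unchanged when the designs and $\mathcal X_0$ consist of single arms.

(b) Keep only the safe action and one block, so that $K=2n+1$. Appendices C.1 and C.3 apply with $J=1$, because the block receives at most $T$ observations. Now $T=\Theta(K^3/\ell^7)$.

For (ii), replace each play of row $i$ by one observation of each arm at position $i$, and sample the safe arm directly. Step 2 of Appendix C.2 then gives $V^+$, $V^-$ and $\mu_0$ within $2\epsilon$, and every block arm mean within $\epsilon$, in $O(\bar l^3\kappa^2n^2/\epsilon^2)$ rounds.

To stop, require one of these three values to lead the other two by more than $4\epsilon$. If the leader is $V^\pm$, require also that the empirically best action in that half of $S$ beats, by more than $4\epsilon$, every other action in that half differing from it in at most two positions.

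Within one half, the difference between two actions is a sum of individually feasible changes at one or two positions. A strict local optimum is therefore the unique optimum of that half. If all estimates are accurate, the rule is thus correct, and it stops when $8\epsilon<\Delta_{\min}$. The phases of Appendix C.2 give the stated bound. ∎
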